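# Spurious Equilibria and the Optimal Direction–Magnitude Trade-off in Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training must bound the influence of each sample gradient. Scaling all gradients equally keeps the direction of their sum but makes it small, whereas clipping keeps the sum large but turns it. Many clipping functions have been designed to soften this trade-off. We determine what any continuous aggregation rule can achieve, including rules that process the whole batch jointly. Our only requirement is that training on a strongly convex quadratic dataset should not have two different equilibria. Under weight decay, and apart from rules confined to a line, this holds if and only if the rule is a monotone function of one fixed weighted sum of the gradients. We then prove a quantitative version that is tight up to constants. Consider $N$ samples, gradient norms up to $G$, weight decay $\omega$, and equilibria at most $D$ apart. The largest magnitude that a unit-sensitivity rule can give to unit-size gradients is $\Theta(\min\{N,\,N/G+1+\omega D\})$. Thus, magnitude beyond that of equal scaling is paid for linearly in the distance between equilibria, and vanilla clipping is asymptotically within a factor of two of the best possible price. The obstruction persists under privacy noise, adaptive slopes, and access to loss values and curvature.

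## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) clips each sample gradient, sums the results, and adds Gaussian noise [1]. Moradi Kalarde, Bereyhi, Liang, and Dong [12] separate the resulting error into a deviation in direction and a deviation in magnitude. Their AdaSig rule, with the clipping threshold set to one, aggregates sample gradients $x_1,\dots,x_N$ as

$$F(x_1,\dots,x_N)=\sum_{i=1}^N \tanh\Big(\frac{\alpha\|x_i\|}{2}\Big)\frac{x_i}{\|x_i\|}. \tag{1}$$

A small slope $\alpha$ approaches equal scaling, which has the right direction but is easily overwhelmed by the noise. A large slope gives a strong signal in a distorted direction. AdaSig moves $\alpha$ during training to find a compromise.

This raises the question of how good a compromise can be. A rule need not use a sigmoid, treat the samples separately, or depend on their norms only. It could compare the gradients, rotate them, or recenter them.

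Some bias is clearly unavoidable, since a private rule must discount a single very large gradient. Bias can, however, be harmless. For convex generalized linear models, clipping replaces the loss by another convex loss, which DP-SGD then minimizes [15]. One would like a rule that behaves this way on every convex problem. At the very least, training on a strongly convex problem should have only one place to stop, even if that place is not the true minimizer. We say that a rule has *spurious equilibria* when this fails.

**Contributions** We identify the rules without spurious equilibria and find the optimal trade-off for all others.

- Without weight decay, a rule with positive magnitude avoids spurious equilibria exactly when it vanishes on a level set of a fixed weighted sum of the gradients, and nowhere else (Theorem 5.1). With weight decay, the rule must be a monotone function of such a sum (Theorem 5.2). No differentiability, symmetry, or privacy is assumed.
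- We determine the optimal trade-off between magnitude and the distance between equilibria, up to universal constants, over all continuous unit-sensitivity rules in every dimension $d\ge2$ (Theorems 6.1 and 6.2).
- We show that spurious equilibria trap the noisy iterates (Corollary 7.1). They also exist for rules with an adaptive state and access to all local information about the losses (Theorem 7.2).

## 2 Related Work

**Clipping Methods** Auto-S [6], PSAC [16], and AdaSig [12] change the shape of the clipping function. Other methods select the threshold privately [4, 9] or change the clipping geometry [17]. These works design particular rules, while our results concern the limits of such designs.

**Clipping Bias** Chen et al. [7] relate the bias of vanilla clipping to asymmetry of the gradient distribution, and Koloskova et al. [10] bound it tightly under bounded variance. Song et al. [15] prove the result on generalized linear models mentioned above and show that clipped gradients need not form a gradient field in general.

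The closest work is that of Boudou et al. [5], on the incompatibility of non-affine aggregation with the monotonicity of convex gradients. Loss of monotonicity alone does not make training fail. For example, clipping the summed gradient is non-affine and destroys monotonicity, yet it has a unique equilibrium on every quadratic dataset. We characterize when uniqueness itself fails, and by how much.

**Social Choice** Condition (5) below is a version, for linear valuations, of the positive association of differences in Roberts' theorem on truthful mechanisms [13, 11]. That theorem also produces fixed weights, but it concerns finitely many outcomes with unrestricted valuations and does not apply here. Our lower bound borrows its idea of obtaining additivity from comparisons among three outcomes. The functional equation in Lemma B.2 is familiar from characterizations of weighted means [2].

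## 3 Background and Preliminaries

**Aggregation Rules** Throughout, $d\ge2$. A *profile* is a list $X=(x_1,\dots,x_N)$ of vectors in $\mathbb R^d$. We write $\|X\|_\infty=\max_i\|x_i\|$, $X+z=(x_1+z,\dots,x_N+z)$, and $[z]=(z,\dots,z)$. A *rule* is any continuous map $F:(\mathbb R^d)^N\to\mathbb R^d$.

For sample losses $h^1,\dots,h^N$, let $X(\theta)=(\nabla h^i(\theta))_{i}$. Training with learning rate $\lambda$ and weight decay $\omega\ge0$ follows

$$\theta_{t+1}=\theta_t-\lambda\big(F(X(\theta_t))+\omega\theta_t+n_t\big),\qquad n_t\sim\mathcal N(0,\sigma^2I_d). \tag{2}$$

An *equilibrium* is a point with $F(X(\theta))+\omega\theta=0$. A *quadratic dataset* is one in which every $h^i$ is quadratic with a positive definite Hessian.

**Sensitivity** A rule has *unit sensitivity* if replacing one entry changes its value by at most $2$ in norm. This is implied by the usual requirement that adding or removing a sample changes the aggregate by at most $1$. Minibatches are covered as well. Under Poisson sampling with rate $q$, the expected aggregate divided by $q$ is again a unit-sensitivity rule, and it describes the mean update.

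**Magnitude** We measure the signal that a rule produces when all but $k$ samples agree on a gradient of unit size:

$$m_k(F)=\inf\Big\{\frac{\langle F(X),z\rangle}{\|z\|}:\ 1\le\|z\|\le2,\ X\text{ differs from }[z]\text{ in at most }k\text{ entries}\Big\}. \tag{3}$$

The *magnitude* of $F$ is $m(F)=m_0(F)$. Let $\operatorname{clip}(x)=x/\max\{1,\|x\|\}$.

- Vanilla clipping, $\sum_i\operatorname{clip}(x_i)$, has magnitude $N$.
- AdaSig has magnitude $N\tanh(\alpha/2)$.
- For $G\ge1$, the rule $\sum_i\operatorname{clip}(x_i/G)$ scales all gradients of norm at most $G$ equally. Its magnitude is $N/G$.

Unit sensitivity gives $m_k(F)\ge m(F)-2k$. Comparing $[z]$ with $[-z]$ also gives $m(F)\le N$.

## 4 Spurious Equilibria

Call a pair $(\theta,X)$ *balanced* if $F(X)+\omega\theta=0$. Two balanced pairs $(\theta,X)$ and $(\theta',Y)$ *conflict* if

$$\langle x_i-y_i,\theta-\theta'\rangle>0\quad\text{for every }i. \tag{4}$$

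**Lemma 4.1.** *(a) Two distinct points $\theta,\theta'$ are equilibria of some quadratic dataset, with gradient profiles $X,Y$, if and only if $(\theta,X)$ and $(\theta',Y)$ are balanced and conflict.*

*(b) Let $D=\|\theta-\theta'\|>0$. Suppose that $\|X\|_\infty,\|Y\|_\infty\le G$ and that every inner product in (4) is at least $D$. Then there are smooth, convex, $G$-Lipschitz losses whose gradient profile equals $X$ within distance $D/(8G)$ of $\theta$, and equals $Y$ within the same distance of $\theta'$.*

*Proof.* See Appendix A. $\square$

**Illustrative Example** Take AdaSig with any slope $\alpha$, three samples in the plane, and $\omega=0$. Let

$$X=\tfrac1\alpha\big(\ln5,\,-\ln2,\,-\ln2\big)\,e_1,\qquad Y=\tfrac1\alpha\big(\ln\tfrac73,\,-\ln\tfrac32,\,-\ln\tfrac32\big)\,e_2 .$$

The clipped entries are $(\frac23,-\frac13,-\frac13)e_1$ and $(\frac25,-\frac15,-\frac15)e_2$, so $F(X)=F(Y)=0$. For $\theta-\theta'=(5,9)$, the inner products in (4) are approximately $0.42/\alpha$, $0.18/\alpha$, and $0.18/\alpha$. Hence AdaSig has two equilibria on a dataset of three strongly convex quadratics.

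This cannot happen in one dimension, where the AdaSig aggregate is strictly increasing in $\theta$.

## 5 Rules without Spurious Equilibria

A *weight vector* is a vector $a\in\mathbb R^N$ with nonnegative entries that sum to one.

**Theorem 5.1.** *Let $\omega=0$ and $m(F)>0$. Every quadratic dataset has at most one equilibrium if and only if there are a weight vector $a$ and a vector $b\in\mathbb R^d$ such that*

$$F(X)=0\iff\sum_ia_ix_i=b .$$

*Proof.* See Appendix C.1. $\square$

If $F$ ignores the order of the samples and $F([0])=0$, then $a$ is uniform and $b=0$. Such a rule either has exactly the stationary points of the true loss, or it has spurious equilibria. Its bias can never amount to a mere relocation of the optimum on all quadratic datasets.

With weight decay, the whole rule is determined. Recall that $\Phi:\mathbb R^d\to\mathbb R^d$ is *monotone* if $\langle\Phi(s)-\Phi(s'),s-s'\rangle\ge0$ for all $s,s'$.

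**Theorem 5.2.** *Let $\omega>0$, and suppose that the range of $F$ is not contained in an affine line. The following are equivalent.*

1. *Every quadratic dataset has at most one equilibrium.*
2. *$F(X)=\Phi\big(\sum_ia_ix_i\big)$ for a weight vector $a$ and a continuous monotone map $\Phi$.*
3. *On every quadratic dataset, all solutions of $\dot\theta=-F(X(\theta))-\omega\theta$ converge exponentially to the same point.*

*Proof.* See Appendix C.2. $\square$

The assumption on the range is necessary, since clipping the first coordinates and discarding the others satisfies statement 1. By Lemma 4.1, statement 1 is equivalent to

$$\max_i\,\langle x_i-y_i,\;F(X)-F(Y)\rangle\ge0\quad\text{for all }X,Y. \tag{5}$$

Thus, if every change of the output agrees with at least one sample, it must agree with one fixed weighted average of the samples.

Neither form is compatible with useful privacy. A single sample with $a_i>0$ can move the weighted sum anywhere. Unit sensitivity therefore forces $\|F(X)\|\le2$ in Theorem 5.1 and $\|F(X)-F(Y)\|\le2$ in Theorem 5.2, regardless of $N$.

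## 6 The Optimal Trade-off

The preceding argument uses unbounded gradients, and it leaves open that the equilibria of a good rule are always close together. The next theorem addresses both points.

**Theorem 6.1.** *Let $\omega\ge0$ and $D>0$, and let $k,L$ be positive integers with $kL\ge N$. Set $G=4L+6$. If $m_k(F)>2\omega D$, then there are points $\theta,\theta'$ at distance $D$ with the following properties.*

1. *Both are equilibria of one quadratic dataset, and all sample gradients at these points have norm at most $G$.*
2. *Both are equilibria of one dataset of smooth, convex, $G$-Lipschitz losses that are affine within distance $D/(8G)$ of each point.*

*Proof.* See Appendix D.1. $\square$

For $\omega>0$, both equilibria in statement 2 are locally attracting. The theorem uses only resistance to $k$ outliers, so it also applies to robust aggregation. For example, the coordinate-wise median has $m_k=1$ for $k<N/2$.

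Define the *spread* $D_G(F)$ as the supremum of the distance between two equilibria of a quadratic dataset at which all sample gradients have norm at most $G$. Equal scaling has spread zero.

**Theorem 6.2.** *Let $G\ge1$, $\omega>0$, and $D\ge0$. Let $m^\star$ be the supremum of $m(F)$ over all unit-sensitivity rules with $D_G(F)\le D$. Then*

$$\max\Big\{\frac NG,\;1,\;\min\{N,\omega D\}\Big\}\;\le\;m^\star\;\le\;\min\Big\{N,\;\frac{18N}{G}+2+2\omega D\Big\}. \tag{6}$$

*For $\omega=0$, every unit-sensitivity rule with $m(F)>18N/G+2$ has infinite spread.*

*Proof.* See Appendix D.2. $\square$

We make two observations about (6). (i) Its two sides differ by a factor of at most $22$, for all $N$, $G$, $d$, $\omega$, and $D$. (ii) When $m\gg N/G+1$, every rule of magnitude $m$ has spread at least $(1-o(1))\,m/(2\omega)$. The proof shows that vanilla clipping, rescaled to magnitude $m$, has spread at most $m/\omega$. No change of clipping shape, and no joint processing of the batch, gains more than a factor of $2+o(1)$.

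## 7 Privacy Noise and Adaptive Rules

We first show that the noise in (2) does not remove the problem.

**Corollary 7.1.** *There is a universal constant $c>0$ with the following property. Let $N\ge32$, $\omega>0$, and $0<\lambda\omega\le1$. Let $F$ have unit sensitivity and $m(F)\ge N/2$. Then some dataset of smooth, convex, $70$-Lipschitz losses has two equilibria at distance $D=N/(8\omega)$. A run of (2) started within $D/1120$ of either one stays within $D/560$ of it for $T$ steps, except with probability at most*

$$T\,2^{d/2}\exp\Big(-\frac{cN^2}{\lambda\omega\sigma^2}\Big). \tag{7}$$

*Proof.* See Appendix E.1. $\square$

Full-batch training is usually calibrated for $(\epsilon,\delta)$-DP with $\sigma^2=\Theta(T\log(1/\delta)/\epsilon^2)$. The probability (7) is then small once $N\gg\sqrt{\lambda\omega T\,(d+\log T)\log(1/\delta)}/\epsilon$. With equal scaling, a logarithmic value of $\lambda\omega T$ suffices to forget the initialization. For such runs, trapping occurs above the familiar sample size $\sqrt d/\epsilon$, up to logarithmic factors.

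We next allow the rule to adapt. A *local adaptive rule* has a state $\alpha$ in a compact convex set $\mathcal A\subset\mathbb R^p$. It consists of a continuous aggregate $F(\theta,\ell,X,\alpha)\in\mathbb R^d$ and a continuous state update $U(\theta,\ell,X,\alpha)\in\mathcal A$, where $\ell\in\mathbb R^N$ lists the current sample losses.

A state is *settled* if $U=\alpha$. A point is an equilibrium if $F+\omega\theta=0$ for some settled state. We define $m_k$ by (3), taking the infimum also over $\theta$, $\ell$, and settled states.

**Theorem 7.2.** *Theorem 6.1 holds for every local adaptive rule.*

*Proof.* See Appendix E.2. $\square$

Statement 2 of Theorem 6.1 then also covers rules that read Hessians or higher derivatives, since these vanish near both equilibria.

As an application, let the AdaSig slope follow any continuous controller in an interval $[\alpha_{\min},\alpha_{\max}]$. The convergence analysis in [12, Lemma E.9] confines the slope to such an interval. Here $m_k\ge N\tanh(\alpha_{\min}/2)-2k$. With the choice of $k$ and $L$ in Appendix D.2, two equilibria at distance $D$ exist whenever

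$$\tanh(\alpha_{\min}/2)>\frac{18}{G}+\frac{2+2\omega D}{N}.$$

## 8 Conclusions

We characterized the continuous aggregation rules that keep a unique equilibrium on strongly convex quadratics, and we found the optimal trade-off between magnitude and spread under bounded sensitivity. Adapting the slope helps only if the rule is allowed to give up its excess magnitude.

These are worst-case results. They are consistent with convergence under symmetric gradient noise and with empirical gains from better clipping functions. They show that a general guarantee needs either a restriction on the data or information beyond the current point. The classical Lipschitz envelope $\inf_u\{h(u)+\|\theta-u\|\}$ [14] is an example of the latter. How many extra gradient evaluations per sample are needed to overcome (6) remains open.

# APPENDIX

Appendix A builds datasets from conflicts. Appendix B states the standard facts we use and proves two preliminary lemmas. Appendices C, D, and E prove the results of Sections 5, 6, and 7, respectively.

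## A Proof of Lemma 4.1

*Proof.* Write $\Delta=\theta-\theta'$ and $d_i=x_i-y_i$.

(a) On a quadratic dataset, $d_i=H_i\Delta$ with $H_i\succ0$, which gives (4). Conversely, given (4), set

$$H_i=\frac{d_id_i^{\mathsf T}}{\langle d_i,\Delta\rangle}+I-\frac{\Delta\Delta^{\mathsf T}}{\|\Delta\|^2}.$$

Then $H_i\succeq0$ and $H_i\Delta=d_i$. A vector in the kernel is parallel to $\Delta$ and orthogonal to $d_i$, so it is zero. The loss

$$h^i(u)=\langle y_i,u-\theta'\rangle+\tfrac12(u-\theta')^{\mathsf T}H_i(u-\theta')$$

has the required gradients.

(b) Let $\bar\theta=(\theta+\theta')/2$. Let $\varphi$ be the even convex function with $\varphi(0)=0$ and $\varphi'(s)=\max\{-1,\min\{1,4s/D\}\}$. Define

$$h^i(u)=\tfrac12\langle x_i+y_i,u\rangle+\tfrac12\varphi(\langle d_i,u-\bar\theta\rangle).$$

This loss is convex. Its gradient is Lipschitz and lies on the segment $[y_i,x_i]$, so it has norm at most $G$. If $\|u-\theta\|\le D/(8G)$, then

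$$\langle d_i,u-\bar\theta\rangle\ge \frac D2-2G\cdot \frac{D}{8G}=\frac D4,$$

so $\nabla h^i(u)=x_i$. The argument at $\theta'$ is symmetric. $\square$

Both constructions satisfy

$$h^i(\theta)-h^i(\theta')=\tfrac12\langle x_i+y_i,\theta-\theta'\rangle. \tag{8}$$

## B Preliminaries

We use the following properties of the Brouwer degree [8, Chapter 1]. A map of nonzero degree has a zero. The degree is unchanged by a homotopy without zeros on the boundary, and by shrinking the domain to an open subset that contains all zeros. If $\langle\Psi(z),z\rangle>0$ on the boundary of a ball centered at the origin, then $\Psi$ has degree one on that ball.

We also use three facts about a continuous monotone map $\Phi:\mathbb R^d\to\mathbb R^d$ with range $K$. They are standard properties of the maximal monotone operator $\Phi^{-1}$; see [14, Chapter 12] and [3].

- **(M1)** The closure of $K$ is convex, and its relative interior is contained in $K$.
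- **(M2)** Every interior point of $K$ has a neighborhood whose preimage is bounded.
- **(M3)** The points with more than one preimage form a set of Lebesgue measure zero.

For $D,G>0$, let $\mathrm{NC}(D,G)$ denote the following weak no-conflict condition. For every unit vector $v$ and all balanced pairs $(\theta,X)$ and $(\theta-Dv,Y)$ with $\|X\|_\infty,\|Y\|_\infty\le G$,

$$\min_i\,\langle x_i-y_i,v\rangle<1. \tag{9}$$

**Lemma B.1.** *Let $k\ge0$ and $m_k(F)>2\omega D$.*

*(a) If $\|\theta\|\le2D$ and $Q$ has at most $k$ nonzero entries, then $(\theta,Q+z)$ is balanced for some $z$ with $\|z\|<1$.*

*(b) Assume $\mathrm{NC}(D,G)$. If $\|\theta\|\le D$ and the entries of $P$ lie in a ball of radius $\rho$ with $2\rho+2\le G$, then $(\theta,P+z)$ is balanced for some $z$ with $\|P+z\|_\infty\le G$.*

*Proof.* (a) For $\|z\|=1$, we have $\langle F(Q+z)+\omega\theta,z\rangle\ge m_k(F)-2\omega D>0$. Hence this map of $z$ has a zero in the open unit ball.

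(b) After translating $P$, assume $\|P\|_\infty\le\rho$. For $t\in[0,1]$ and $\|z\|\le\rho+2$, let

$$\Psi_t(z)=F(tP+z)+\omega\theta .$$

All these profiles satisfy $\|tP+z\|_\infty\le G$.

Suppose that $\Psi_t(z)=0$ with $z\ne0$, and put $v=z/\|z\|$. Part (a) gives a balanced pair $(\theta-Dv,[z'])$ with $\|z'\|<1$. By (9), some $i$ satisfies $\langle tp_i+z-z',v\rangle<1$. Therefore

$$\|z\|<2+t\rho .$$

The homotopy thus has no zeros on the sphere of radius $\rho+2$. Moreover, all zeros of $\Psi_0$ lie in the open ball of radius $2$, and $\langle\Psi_0(z),z\rangle>0$ on its boundary by (3). So $\Psi_0$ and $\Psi_1$ have degree one, and $\Psi_1$ has a zero. $\square$

**Lemma B.2.** *Let $Z$ be a set of profiles such that*

1. *every profile has a translate $X+z$ in $Z$;*
2. *$0\in\operatorname{conv}\{x_i-y_i: i\le N\}$ for all $X,Y\in Z$.*

*Then $Z=\{X:\sum_ia_ix_i=b\}$ for a weight vector $a$ and some $b\in\mathbb R^d$.*

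*Proof.* By property 2, the translate in property 1 is unique. Write it as $X-W(X)$, and let $V(X)=W(X)-W([0])$. Property 2 gives

$$V(X)-V(Y)\in\operatorname{conv}\{x_i-y_i: i\le N\}\quad\text{for all }X,Y .$$

Consequently, for each $v$, the number $\langle V(X),v\rangle$ depends only on $(\langle x_i,v\rangle)_i$.

Taking $v=e_j$, the $j$th coordinate of $V(X)$ equals $f_j(\xi)$, where $\xi\in\mathbb R^N$ lists the $j$th coordinates of the entries of $X$. Also, $\min_i\xi_i\le f_j(\xi)\le\max_i\xi_i$.

Taking $v=e_j+e_l$ with $j\ne l$, the sum $f_j(\xi)+f_l(\zeta)$ depends only on $\xi+\zeta$. Since $f_j(0)=f_l(0)=0$,

$$f_j(\xi)+f_l(\zeta)=f_j(\xi+\zeta)=f_l(\xi+\zeta).$$

All $f_j$ therefore equal one additive function. It is locally bounded, hence linear, and the bounds on $f_j$ show that its coefficients form a weight vector $a$. Finally, $Z=\{X:W(X)=0\}$, so the claim holds with $b=-W([0])$. $\square$

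## C Proofs of the Characterizations

### C.1 Proof of Theorem 5.1

*Proof.* Assume uniqueness, and let $Z=F^{-1}(0)$. If property 2 of Lemma B.2 failed for $X,Y\in Z$, separation would give $v$ with $\langle x_i-y_i,v\rangle>0$ for all $i$. The pairs $(v,X)$ and $(0,Y)$ would then conflict, contrary to Lemma 4.1.

Since there are no conflicts, $\mathrm{NC}(1,G)$ holds for every $G$. Lemma B.1(b), with $k=0$ and $\omega=0$, gives property 1. Lemma B.2 now gives the form of $Z$.

Conversely, $\sum_ia_i\nabla h^i(\theta)=b$ has exactly one solution on a quadratic dataset, because $\sum_ia_iH_i\succ0$. $\square$

### C.2 Proof of Theorem 5.2

*Proof.* Statement 3 implies statement 1, since equilibria are constant solutions.

Assume statement 2. Let $H=\sum_ia_iH_i\succ0$ and $s(\theta)=\sum_ia_i\nabla h^i(\theta)$. The map $s$ is affine with linear part $H$. As a function of $s$, the expression $\Phi(s)+\omega\theta$ is continuous and strongly monotone. It points outward on a large sphere, so there is an equilibrium $\theta^\star$.

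Along any solution, $E=(\theta-\theta^\star)^{\mathsf T}H(\theta-\theta^\star)$ satisfies

$$\dot E=-2\big\langle\Phi(s(\theta))-\Phi(s(\theta^\star)),\,s(\theta)-s(\theta^\star)\big\rangle-2\omega E\le-2\omega E .$$

This proves statement 3.

It remains to derive statement 2 from statement 1. Every pair $(-F(X)/\omega,X)$ is balanced, so the absence of conflicts gives (5).

*Step 1: Reduction to a full-dimensional range.* Let $S$ be the linear subspace parallel to the affine hull of the range of $F$, and let $\Pi$ be the orthogonal projection onto $S$. By assumption, $\dim S\ge2$. Apply $\Pi$ to profiles entrywise.

Suppose that $u=F(X)-F(\Pi X)\ne0$. The vector $u_\tau=F(X-\tau u)-F(\Pi X)$ lies in $S$ and tends to $u$ as $\tau\downarrow0$. For small $\tau>0$ and every $i$,

$$\langle x_i-\tau u-\Pi x_i,u_\tau\rangle=-\tau\langle u,u_\tau\rangle<0,$$

which contradicts (5). Thus $F(X)=F(\Pi X)$.

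It suffices to treat $F-F([0])$ as a map $S^N\to S$. Indeed, a monotone map $\Phi_S$ on $S$ extends to the monotone map $F([0])+\Phi_S\circ\Pi$. We may therefore assume that the range $K$ of $F$ has affine hull $\mathbb R^d$.

*Step 2: Moving between profiles.* We claim that for all $X,Y$,

$$F(X+z)=F(Y)\quad\text{for some }z\in\operatorname{conv}\{y_i-x_i:i\le N\}. \tag{10}$$

Let $C_\tau$ be the closed $\tau$-neighborhood of this convex hull, and put $u(z)=F(X+z)-F(Y)$. By Brouwer's theorem, the map $z\mapsto\operatorname{Proj}_{C_\tau}(z-u(z))$ has a fixed point $z\in C_\tau$. It satisfies $\langle u(z),w-z\rangle\ge0$ for all $w\in C_\tau$.

If $u(z)\ne0$, the choice $w=y_i-x_i-\tau u(z)/\|u(z)\|$ gives

$$\langle x_i+z-y_i,u(z)\rangle\le-\tau\|u(z)\|<0\quad\text{for every }i.$$

This contradicts (5), so $u(z)=0$. Letting $\tau\downarrow0$ and using compactness proves (10).

Define $\Phi_X(z)=F(X+z)$. Each $\Phi_X$ is monotone by (5), and has range $K$ by (10). By (M1), $\overline K$ is convex and $\operatorname{int}K=\operatorname{int}\overline K\ne\emptyset$.

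*Step 3: Almost all level sets are affine.* Fix a countable dense set $\mathcal X$ of profiles. Call $y\in\operatorname{int}K$ *regular* if it has exactly one preimage under $\Phi_{X'}$ for each $X'\in\mathcal X$. By (M3), regular points are dense in $\operatorname{int}K$.

Let $y$ be regular and $X$ arbitrary, and suppose that $\Phi_X(z)=y$. Apply (10) to $X'\in\mathcal X$ and $Y=X+z$. It shows that $z$ is within $\|X-X'\|_\infty$ of the unique point $\Phi_{X'}^{-1}(y)$. Since $X'$ can be arbitrarily close to $X$, the point $z$ is unique.

It follows that $Z=F^{-1}(y)$ satisfies both properties of Lemma B.2. Property 1 follows from (10). For $X,Y\in Z$, uniqueness forces $z=0$ in (10), which is property 2. Hence

$$F^{-1}(y)=\Big\{X:\sum_ia_i(y)x_i=b_y\Big\}.$$

Distinct weight vectors are linearly independent, so two sets of this form with different weights intersect. Distinct level sets are disjoint. Therefore $a(y)=a$ is the same for all regular $y$.

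*Step 4: The remaining level sets.* Let $\Phi=\Phi_{[0]}$, and fix $X$ with $\sum_ia_ix_i=0$. We show that $\Phi_X=\Phi$.

For regular $y$, Step 3 gives $\Phi_X(b_y)=\Phi(b_y)=y$. By (M2) and continuity, a common preimage $b_y$ exists for every $y\in\operatorname{int}K$.

Take any $z,z'$, and set $p=\Phi_X(z)$, $q=\Phi(z')$, and $y_0=(p+q)/2$. Choose $y_1\in\operatorname{int}K$. For $0<t\le1$, the point $y_t=(1-t)y_0+ty_1$ lies in $\operatorname{int}K$. Let $b_t$ be a common preimage of $y_t$. For $t<1$, monotonicity gives

$$\langle p-y_t,z-b_t\rangle\ge0,\qquad\langle q-y_t,z'-b_t\rangle\ge0,\qquad\langle y_0-y_1,b_t-b_1\rangle\ge0 .$$

Adding the first two inequalities and using the third,

$$\langle p-y_t,z\rangle+\langle q-y_t,z'\rangle\ge2t\langle y_0-y_1,b_t\rangle\ge2t\langle y_0-y_1,b_1\rangle .$$

As $t\downarrow0$, we obtain $\langle\Phi_X(z)-\Phi(z'),z-z'\rangle\ge0$. Put $z'=z+\tau w$ and let $\tau\downarrow0$. Then $\langle\Phi_X(z)-\Phi(z),w\rangle\le0$ for every $w$, so $\Phi_X=\Phi$.

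For a general $X$, let $s=\sum_ia_ix_i$. The profile $X-s$ has weighted sum zero, and hence $F(X)=\Phi_{X-s}(s)=\Phi(s)$. $\square$

## D Proofs of the Trade-off

### D.1 Proof of Theorem 6.1

*Proof.* If $\mathrm{NC}(D,G)$ fails, both statements follow from Lemma 4.1. We assume that it holds and derive a contradiction.

The idea is to walk around a hexagon and give a large gradient to one more block of $k$ samples at each vertex. Each block can increase the translation that restores balance by only a constant. Once all samples have the large gradient, however, the translation must cancel it.

*The hexagon.* In the plane spanned by $e_1,e_2$, let

$$\theta_l=D\big(\cos\tfrac{\pi l}3,\sin\tfrac{\pi l}3\big),\qquad v_l=\frac{\theta_l-\theta_{l-1}}D,\qquad u_l=v_{l+1}-v_l=-\frac{\theta_l}D .$$

The vectors $v_l$ and $u_l$ have unit length, and $\theta_l-Du_l=2\theta_l$.

*The profiles.* Partition the samples into blocks $I_1,\dots,I_L$ of size at most $k$, allowing empty blocks. Put $J_l=I_1\cup\dots\cup I_l$, $J_0=\emptyset$, and $R=3L+3$. For $1\le l\le L$, define a profile $P^l$ in the plane by

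$$\langle p_i^l,v_l\rangle=-R\,\mathbf 1\{i\in J_{l-1}\},\qquad\langle p_i^l,v_{l+1}\rangle=-R\,\mathbf 1\{i\in J_l\}. \tag{11}$$

Subtracting these equations gives $\langle p_i^l,u_l\rangle=-R\,\mathbf 1\{i\in I_l\}$.

The entries of $P^l$ take at most three values. The difference of any two distinct values is orthogonal to one of $v_l,v_{l+1},u_l$ and has inner product $\pm R$ with the other two. Its length is therefore $2R/\sqrt3$. The entries are thus vertices of an equilateral triangle with circumradius $\rho=2R/3=2L+2$.

Since $2\rho+2=G$, Lemma B.1(b) provides balanced pairs $(\theta_l,P^l+z_l)$ with $\|P^l+z_l\|_\infty\le G$.

*Four comparisons.* In each application of (9) below, the inner product is the same for every sample. The vector $z'$ always comes from Lemma B.1(a), so $\|z'\|<1$.

1. Compare $(\theta_1,P^1+z_1)$ with a balanced pair $(\theta_0,[z'])$. We obtain $\langle z_1-z',v_1\rangle<1$, and hence
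$$\langle z_1,v_1\rangle<2 .$$

2. Let $Q^l$ equal $-Ru_l$ on $I_l$ and zero elsewhere. Compare $(\theta_l,P^l+z_l)$ with a balanced pair $(2\theta_l,Q^l+z')$, whose entries have norm at most $R+1\le G$. We obtain $\langle z_l-z',u_l\rangle<1$, and hence
$$\langle z_l,v_{l+1}\rangle<\langle z_l,v_l\rangle+2\qquad(1\le l\le L).$$

3. Compare $(\theta_{l+1},P^{l+1}+z_{l+1})$ with $(\theta_l,P^l+z_l)$. By (11), $P^{l+1}$ and $P^l$ have the same components along $v_{l+1}$. Hence
$$\langle z_{l+1},v_{l+1}\rangle<\langle z_l,v_{l+1}\rangle+1\qquad(1\le l<L).$$

4. Compare a balanced pair $(\theta_{L+1},[z'])$ with $(\theta_L,P^L+z_L)$. Since $J_L$ contains every sample, $R+\langle z'-z_L,v_{L+1}\rangle<1$. Hence
$$\langle z_L,v_{L+1}\rangle>R-2=3L+1 .$$

The first three comparisons give $\langle z_L,v_{L+1}\rangle<2+2L+(L-1)=3L+1$. This contradicts the fourth. $\square$

### D.2 Proof of Theorem 6.2

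*Proof. Upper bound.* Let $\omega\ge0$ and $D'>0$. Suppose that $F$ has unit sensitivity and

$$m(F)>\frac{18N}{G}+2+2\omega D'.$$

Since $m(F)\le N$, we have $G>18$. Take $L=\lfloor(G-6)/4\rfloor$ and $k=\lceil N/L\rceil$. Then $4L+6\le G$ and

$$2k\le\frac{2N}L+2\le\frac{8N}{G-10}+2\le\frac{18N}G+2 .$$

Thus $m_k(F)\ge m(F)-2k>2\omega D'$, and Theorem 6.1 gives $D_G(F)\ge D'$. For $\omega>0$, letting $D'\downarrow D$ proves the upper bound in (6). For $\omega=0$, the distance $D'$ is arbitrary.

*Lower bound.* We use three unit-sensitivity rules.

The rule $\sum_i\operatorname{clip}(x_i/G)$ has magnitude $N/G$. It equals $\sum_ix_i/G$ when $\|X\|_\infty\le G$, so its spread is zero.

The rule $\operatorname{clip}(\sum_ix_i)$ has magnitude one. Projection onto a ball is monotone, so its spread is zero by Theorem 5.2.

Finally, for $0\le m\le N$, the rule $F(X)=\frac mN\sum_i\operatorname{clip}(x_i)$ has magnitude $m$. Suppose that $(\theta,X)$ and $(\theta',Y)$ conflict, and let $v=(\theta-\theta')/\|\theta-\theta'\|$. Since $\langle x_i,v\rangle>\langle y_i,v\rangle$, either $\langle x_i,v\rangle\ge0$ or $\langle y_i,v\rangle\le0$. Clipping preserves these signs, so

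$$\langle\operatorname{clip}(y_i)-\operatorname{clip}(x_i),v\rangle\le1 .$$

Consequently, $\omega\|\theta-\theta'\|=\langle F(Y)-F(X),v\rangle\le m$. Taking $m=\min\{N,\omega D\}$ completes the proof. $\square$

## E Proofs for Privacy Noise and Adaptive Rules

### E.1 Proof of Corollary 7.1

*Proof.* Take $L=16$ and $k=\lceil N/16\rceil$. Then

$$m_k(F)\ge \frac N2-\frac N8-2>\frac N4=2\omega D .$$

Use the dataset from statement 2 of Theorem 6.1, with $G=70$. Let $\theta^\star$ be either equilibrium, and let $r=D/560$.

While $\|\theta_t-\theta^\star\|\le r$, the gradient profile is constant, so

$$\theta_{t+1}-\theta^\star=(1-\lambda\omega)(\theta_t-\theta^\star)-\lambda n_t .$$

Continue this linear recursion for all $t$. It agrees with (2) up to and including the first exit from the ball. Its mean has norm at most $r/2$. Its centered part is an isotropic Gaussian with variance per coordinate at most

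$$\frac{\lambda^2\sigma^2}{1-(1-\lambda\omega)^2}\le\frac{\lambda\sigma^2}{\omega}.$$

For $\xi\sim\mathcal N(0,I_d)$, we have $\mathbb E\,e^{\|\xi\|^2/4}=2^{d/2}$. Markov's inequality and a union bound show that the exit probability is at most

$$T\,2^{d/2}\exp\Big(-\frac{\omega r^2}{16\lambda\sigma^2}\Big).$$

Substituting $r=N/(4480\,\omega)$ gives (7). $\square$

### E.2 Proof of Theorem 7.2

*Proof.* Call a triple $(\theta,\ell,X)$ balanced if $F+\omega\theta=0$ for some settled state. Call $(\theta,\ell,X)$ and $(\theta',\ell',Y)$ *compatible* if

$$\ell_i-\ell_i'=\tfrac12\langle x_i+y_i,\theta-\theta'\rangle\quad\text{for all }i .$$

By (8), adding constants to the losses in Lemma 4.1 makes them take any compatible pair of values. It therefore suffices to refute (9) for compatible balanced triples. Two changes to the earlier proof are needed.

*Loss values.* The comparisons in Appendix D.1 form a tree. Construct the triple at $\theta_0$ first, with $\ell=0$, and then the triples at $\theta_1,\dots,\theta_{L+1}$ in order. Require each to be compatible with its predecessor, and require the triple at $2\theta_l$ to be compatible with the one at $\theta_l$. Within Lemma B.1(b), require the comparison triple to be compatible with the zero of $\Psi_t$ under consideration.

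In every case, compatibility specifies $\ell$ as a continuous function of the unknown $z$ and, where present, of $t$. Substituting this function preserves continuity. It also preserves the boundary inequalities, since $m_k$ is an infimum over all $\ell$.

*State.* Let $B\subset\mathbb R^p$ be an open ball containing $\mathcal A$, and let $\pi$ be the projection onto $\mathcal A$. In Lemma B.1, replace each map $z\mapsto F+\omega\theta$ by

$$(z,\alpha)\mapsto\big(F(\cdot,\pi\alpha)+\omega\theta,\;\alpha-U(\cdot,\pi\alpha)\big),$$

defined on the product of the relevant $z$-ball with $\overline B$. The second component vanishes exactly at settled states in $\mathcal A$. The zeros therefore give balanced triples, and none has $\alpha\in\partial B$.

It remains to check that the degree is one in the two places where Lemma B.1 uses a boundary inequality, namely on the $z$-balls of radius $1$ and $2$. First deform the first component linearly to $z$. A boundary zero would have a settled state, and the definition of $m_k$ then makes the inner product of the first component with $z$ positive. So there is no boundary zero.

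Next deform $U$ linearly to a constant $\alpha_0\in\mathcal A$. Throughout this deformation, every zero has $z=0$ and $\alpha\in\mathcal A$. The final map $(z,\alpha-\alpha_0)$ has degree one.

The bound $\|z\|<2+t\rho$ and the four comparisons are unchanged, and they give the same contradiction. $\square$
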